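# On the Test Error of Gradient Descent with Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small step size, gradient descent on the logistic loss never overfits separable data: given $n$ samples with margin $\gamma$, its test error reaches $\tilde O(1/(\gamma^2n))$ and stays there. Much larger step sizes are known to reduce the training loss faster. We ask what they do to the test error. For step size $\eta\ge\log n$, small $\gamma$ and $n\ge\gamma^{-4}$, we show that once the data are fitted, the worst-case test error after $T$ steps is

$$\min\Big\{1,\ \frac1{\gamma^2n}\Big(1+\frac{\eta}{\log(\eta T/n)}\Big)\Big\}$$

up to one logarithmic factor. In particular, the step sizes that accelerate optimization can give zero training error together with 90% test error. Recovery then takes $\exp(\Theta(\eta/(\gamma^2n)))$ steps in the worst case. The upper bound needs no stability of the iterates. The lower bound also shows that the batch perceptron can overfit large-margin data.

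## 1 Introduction

Models are often trained with step sizes so large that the loss oscillates (Cohen et al., 2021). The effect of such steps on optimization is increasingly well understood. Much less has been proved about their effect on the test error.

The basic test case is logistic regression on $n$ samples that are separable with margin $\gamma$. For a small step size, Shamir (2021) bounded the test error after $T$ steps by $\tilde O(1/(\gamma^2T)+1/(\gamma^2n))$, so overfitting never occurs. Wu et al. (2024) showed that the far larger step size $\eta=\Theta(\gamma^2T)$ improves the training loss from $\tilde O(1/T)$ to $\tilde O(1/T^2)$. To our knowledge, it has remained open whether Shamir's guarantee survives at such step sizes.

**Our contribution.** We show that it does not, and we determine how much is lost.

**Question 1.** How does the test error depend on the step size?

**Answer.** A step size $\eta$ multiplies the optimal rate $1/(\gamma^2n)$ by $1+\eta/\log(\eta T/n)$. We prove this as an upper bound with one extra logarithm (Theorem 4.3) and as a lower bound (Theorem 4.4).

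**Question 2.** How long does the damage last?

**Answer.** For $\eta\gtrsim\gamma^2n\log n$, the training error vanishes in polynomial time, while the worst-case generalization time is $\exp(\Theta(\eta/(\gamma^2n)))$ (Corollary 4.5).

**Question 3.** Can it be avoided?

**Answer.** Early stopping does not restore the optimal rate (Theorem 4.7). A short warm-up does, up to logarithms, and it keeps the fast training loss (Section 4.3).

## 2 Related Work

Soudry et al. (2018) proved that gradient descent converges in direction to the maximum-margin classifier, whose test error is $O(1/(\gamma^2n))$ (Hanneke and Kontorovich, 2026). Wu et al. (2023) extended this convergence to every constant step size on non-degenerate data. The optimization theory of large steps has since been sharpened (Wu et al., 2024; Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026) and connected to the perceptron (Tyurin, 2025; Musat and Boumal, 2026). Finite-time test guarantees cover small steps (Shamir, 2021; Schliserman and Koren, 2023), one-pass stochastic updates (Wu et al., 2024) and explicit regularization (Wu et al., 2025). Gradient descent is known to overfit specially designed convex losses (Amir et al., 2021).

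We treat unregularized full-batch logistic regression with large steps. Stability arguments (Hardt et al., 2016) do not apply, because the updates can expand distances. The best bound we can extract from earlier work combines the norm estimate of Wu et al. (2024) with a margin bound (Larsen and Schalburg, 2025). It is quadratic in $\eta$ and, ignoring logarithms, becomes vacuous at $\eta\approx\gamma\sqrt n$. We show that the true dependence is linear, with the threshold at $\eta\approx\gamma^2n$.

Three ingredients come from earlier work. Lemma 4.1 is a variant of the estimates of Wu et al. (2024), which build on Novikoff (1962). Proposition 4.2 composes Maurey's sparsification with the perceptron cover of Zhang (2002), a kind of composition familiar from entropy numbers (Carl, 1985; Williamson et al., 2000). Finally, Vedantam et al. (2026) obtain exponential delays by comparing a fixed offset with logarithmically growing margins, and our lower bound makes the same comparison.

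## 3 Model Setup and Notation

We absorb labels into the features, so $x$ stands for $yx$. The sample $x_1,\dots,x_n$, with $n\ge3$, is drawn independently from a distribution $\mathcal P$ on $\mathbb R^d$. The dimension is arbitrary. Every distribution in this paper satisfies the following.

**Assumption 3.1 (Margin).** There is a unit vector $w_*$ such that $\|x\|\le1$ and $\langle w_*,x\rangle\ge\gamma$ almost surely.

The lower bounds also use a condition on the parameters.

**Assumption 3.2 (Range of the lower bounds).** We have $n\ge\gamma^{-4}$ and $\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant.

**Model:** The margin of $x$ under $w$ is $\langle w,x\rangle$. The test error is $\operatorname{err}(w)=\mathbb P_{x\sim\mathcal P}[\langle w,x\rangle\le0]$. We say that $w$ *interpolates* if every sample point has positive margin.

**Loss and Update:** Let $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$, and put

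$$L(w)=\frac1n\sum_i\ell(\langle w,x_i\rangle),\qquad G(w)=\frac1n\sum_i g(\langle w,x_i\rangle).$$

For $1\le\kappa\le\eta$ we consider

$$w_0=0,\qquad w_{t+1}=w_t-\eta_t\nabla L(w_t),\qquad \eta_t=\min\{\eta,\ \kappa/G(w_t)\}.$$

Since $G\le1$, the choice $\kappa=\eta$ is gradient descent with constant step size $\eta$. This is the choice whenever $\kappa$ is not mentioned. Smaller values of $\kappa$ describe a warm-up.

Each iterate has the form $w_t=\sum_i\alpha_i(t)x_i$, where

$$\alpha_i(t)=\sum_{\tau<t}\frac{\eta_\tau}{n}\,g(\langle w_\tau,x_i\rangle).$$

We call $A(t)=\sum_i\alpha_i(t)$ the *coefficient mass*. Throughout,

$$m=\log\frac{\eta T}{n},\qquad \rho=\frac1{\gamma^2n}\Big(1+\frac\eta m\Big).$$

**Definition 3.3 (Generalization time).** $T_{\rm gen}$ is the first step from which the test error stays at or below $0.1$.

## 4 Large Steps Can Overfit for Exponentially Long

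We first bound the test error from both sides. We then derive the generalization time and consider two remedies. All proofs are in Appendix B.

### 4.1 Theoretical Result on Test Error

The upper bound uses two deterministic facts about the trajectory.

**Lemma 4.1.** There is an absolute constant $C_0\ge3$ such that, for all $1\le\kappa\le\eta$:

(a) $A(T)\le\gamma^{-2}\big(\kappa+1+2\log(1+\gamma^2\eta T)\big)$ for every $T$.

(b) If $T\ge T_{\rm fit}:=C_0\gamma^{-2}(\kappa+\log\eta+n\log n)$, then $w_T$ interpolates, $\eta_T=\eta$, and $L(w_T)\le16/(\gamma^2\eta T)$.

The usual margin bounds are quadratic in the norm of the predictor. For nonnegative combinations of the sample, there is a bound that is linear in the coefficient mass.

**Proposition 4.2.** With probability at least $1-\delta$, the following holds for all integers $k\ge1$. If $w=\sum_i\alpha_ix_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le k$, and at most $k$ sample points have margin below $1$, then

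$$\operatorname{err}(w)\le\frac{160\,k\log(e+en/k)+16\log(1/\delta)}{n}.$$

Combining the two statements gives the upper bound.

**Theorem 4.3.** There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, for all $1\le\kappa\le\eta$ and all $T\ge T_{\rm fit}$,

$$\operatorname{err}(w_T)\le C_1\Big(\bar\rho\log\Big(e+\frac1{\bar\rho}\Big)+\frac{\log(1/\delta)}n\Big),\qquad \bar\rho=\frac1{\gamma^2n}\Big(1+\frac{\kappa+\log n}{m}\Big).$$

For a constant step size $\eta\ge\log n$ we have $\rho\le\bar\rho\le2\rho$. The next theorem shows that error of order $\rho$ really occurs.

**Theorem 4.4.** There is an absolute constant $c_1>0$ with the following property. Let Assumption 3.2 hold and let $0<\varepsilon\le0.9$. There is a distribution in dimension at most $100n+5$, depending only on $(n,\gamma,\varepsilon)$, for which the following holds with probability at least $0.9$.

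For every $\eta\ge\log n$ and $T\ge n/\gamma^2$ with $\varepsilon\le c_1\rho$, every interpolating iterate $w_t$ with $t\le T$ has $\operatorname{err}(w_t)\ge\varepsilon$.

By Lemma 4.1(b), this applies to $w_T$ whenever $T\ge T_{\rm fit}$. At confidence $0.9$, the worst-case test error therefore lies between $\min\{0.9,c_1\rho\}$ and $O(\rho\log(e+1/\rho))$. Note that the hard distribution is not tuned to the step size.

### 4.2 Theoretical Result on Generalization Time

For a constant target error the logarithmic gap disappears.

**Corollary 4.5.** There are absolute constants $c,C>0$ with the following property. Let Assumption 3.2 hold and suppose $X:=\eta/(\gamma^2n)\ge C\log n$. Then:

(a) $T_{\rm fit}\le4C_0Xn^2\le e^{cX/2}$.

(b) For every distribution, $T_{\rm gen}\le\lceil e^{CX}\rceil$ with probability at least $0.9$.

(c) For some distribution, with probability at least $0.9$, every iterate with $T_{\rm fit}\le t\le e^{cX}$ has zero training error and test error at least $0.9$.

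This covers the accelerated tuning $\eta=\Theta(\gamma^2T)$. Take $\eta\ge n\log n$ and $T=\lceil3C_0\eta/\gamma^2\rceil$. Then $X\ge\gamma_0^{-2}\log n$ and $T_{\rm fit}\le T\le4C_0Xn$. So the training loss is $O(1/(\gamma^4T^2))$, and yet the test error can be $0.9$.

Replacing $g$ by its large-step limit $g_\infty(z)=\mathbf 1\{z<0\}+\frac12\mathbf 1\{z=0\}$ gives the batch perceptron, with ties weighted by one half.

**Corollary 4.6.** Under Assumption 3.2, the batch perceptron halts at an interpolating classifier within $2n/\gamma^2$ steps. For some distribution, this classifier has test error at least $0.9$ with probability at least $0.9$.

### 4.3 Effect of early stopping and warm-up

Theorem 4.4 concerns interpolating iterates. For $\eta\le m\sqrt n$, the same rate holds even if an oracle chooses the stopping time.

**Theorem 4.7.** Let Assumption 3.2 hold, $\eta\ge1$ and $T\ge n/\gamma^2$. For an absolute constant $c_2>0$ and some distribution, with probability at least $0.9$,

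$$\min_{t\le T}\operatorname{err}(w_t)\ge c_2\min\Big\{\rho,\ \frac1{\gamma^2\sqrt n}\Big\}.$$

Now take $\kappa=1$, a capped version of the loss-adaptive steps studied by Ji and Telgarsky (2021). Each shortened step adds $1$ to the coefficient mass, and none occurs after $T_{\rm fit}$. By Lemma 4.1, only $O(\gamma^{-2}\log(\eta n))$ steps are shortened, and the loss bound is unchanged. Theorem 4.3 then gives test error $\tilde O(1/(\gamma^2n))$ for every $\eta$.

## 5 The Hard Dataset

### 5.1 Distribution details

We describe the distribution of Theorem 4.4 for $\varepsilon>1/(400\gamma^2n)$. Smaller $\varepsilon$ is handled by Lemma B.1. Set

$$h=4\gamma,\qquad q=\frac{\varepsilon}{0.99},\qquad \Lambda=10^8,\qquad \beta=\frac1{16\Lambda},\qquad \lambda=\frac1{10^6\Lambda h^2nq}.$$

Then $\lambda\le1/(400\Lambda)$. Let $e_0,\dots,e_4,f_1,\dots,f_{100n}$ be orthonormal, and define $\mu$ by $3\mu=1-q-1100/n$. Under Assumption 3.2, $\mu\ge1/40$.

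| Group | Point | Probability |
|---|---|---|
| Oscillator | $x^+=\frac12e_0+he_1$ | $2\mu$ |
| Oscillator | $x^-=-\frac12e_0+he_1$ | $\mu$ |
| Pusher | $x^{\rm p}=h(-e_1-e_2+e_3)$ | $100/n$ |
| Guard | $x^{\rm g}=he_2-\lambda x^{\rm p}+h\sqrt{\lambda\beta}\,e_4$ | $1000/n$ |
| Bulk | $he_2+\frac12f_j$, for $1\le j\le100n$ | $q/(100n)$ each |

All points have norm at most $1$. Their inner products with $e_1+e_2+3e_3$ are at least $(1-\lambda)h$. The margin is therefore at least $(1-\lambda)h/\sqrt{11}\ge\gamma$.

### 5.2 Three phases of overfitting

This informal outline follows the proof in Appendix B.5. All bulk points outside the sample have the same margin $s=h\langle w,e_2\rangle$, and the construction keeps it negative.

- **Phase 1: oscillation.** The iterates bounce between $x^+$ and $x^-$ with period three for $\Omega(1/\gamma^2)$ steps. This inflates the $e_1$ coordinate and leaves the pusher with margin $-\Omega(\eta)$.
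- **Phase 2: memorization.** The pusher is rare, so it repairs its margin slowly, and it drags $s$ down as it does. The sampled bulk points resist, which loads their private coordinates $f_j$.
- **Phase 3: pinning.** One more joint update of the bulk could lift $s$ far above zero. The guard prevents this by holding $s$ slightly below zero, where the sampled bulk points are safely classified. Margins then grow only logarithmically, so $s$ stays negative for exponentially long.

## 6 Conclusion and Limitations

In separable logistic regression, large steps have a worst-case statistical cost that is linear in the step size. Further training reduces this cost only logarithmically, while a short warm-up removes it.

Our upper and lower bounds differ by a factor $\log(e+1/\rho)$. The lower bounds require Assumption 3.2, and their constants are far from optimized. The hard distributions are high-dimensional worst cases, and we make no claim about typical data. The exact rate under oracle early stopping remains open for $\eta\gg m\sqrt n$.

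# Supplementary Materials

## A Notation

The lower bounds use the following quantities.

- $n_+,n_-,n_{\rm p},n_{\rm g},n_{\rm b}$: the sample counts of $x^+$, $x^-$, pushers, guards and bulk points.
- $E_t,P_t,R_t,V_t$: the sums of $h^2\alpha_i(t)$ over the oscillators, pushers, guards and bulk points. All four are nondecreasing in $t$.
- $\sigma=10^{-6}\eta$: the guaranteed value of $E$ at the end of Phase 1.
- $t_1=\lfloor1/(2560h^2)\rfloor$: the guaranteed length of Phase 1.

## B Proofs

### B.1 Coefficient mass and fitting time (Lemma 4.1)

Write $G_t=G(w_t)$ and $L_t=L(w_t)$. We use $\ell''\le g\le\ell$, the bound $\ell(z)\le2g(z)$ for $z\ge0$, and $g(z')\le e^{|z-z'|}g(z)$. Assumption 3.1 gives $\gamma G_t\le\|\nabla L(w_t)\|\le G_t$.

**(a)** Let $Q=\log(1+\gamma^2\eta T)$. For $z>Q$ we have $g(z)(z-Q)\le e^{-z}(z-Q)\le e^{-Q-1}$. Hence $zg(z)\le Qg(z)+e^{-Q-1}$ for all $z$. Since $\eta_tG_t\le\kappa$,

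$$\|w_{t+1}\|^2\le\|w_t\|^2+(2Q+\kappa)\eta_tG_t+2\eta e^{-Q-1}.$$

Summing gives $\|w_T\|^2\le(2Q+\kappa)A(T)+\gamma^{-2}$. Also $\|w_T\|\ge\langle w_T,w_*\rangle\ge\gamma A(T)$. Thus $a=\gamma^2A(T)$ satisfies $a^2\le(2Q+\kappa)a+1$, so $a\le2Q+\kappa+1$.

**(b)** Put $u=\gamma^2T$ and $v=\eta u/n$. Then $u\ge C_0(\kappa+\log\eta)$ and $v\ge C_0\max\{\kappa,\log n\}$. Moreover, $Q$ is at most both $\log\eta+\log(1+u)$ and $\log n+\log(1+v)$. For large $C_0$, part (a) gives $\gamma^2A(T)\le\frac18\min\{u,v\}$.

Consequently, some step $\tau\le T/2$ has

$$\eta_\tau G_\tau\le2A(T)/T\le\tfrac14\min\{1,\eta/n\}.$$

This is less than $\kappa$, so $\eta_\tau=\eta$. Since $G_\tau\le1/(4n)$, all margins are positive, and

$$L_\tau\le2G_\tau\le\min\{1/(2\eta),\,1/(2n)\}.$$

Suppose $L_t$ satisfies this last bound. Each individual loss is below $\log2$, so $w_t$ interpolates and $G_t\ge L_t/2$. Also $\eta G_t\le1/2$, so $\eta_t=\eta$ and the step has length at most $1/2$. Along the step, the Hessian has norm at most $\sqrt e\,G_t\le1/\eta$. Therefore

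$$L_{t+1}\le L_t-\frac\eta2\|\nabla L(w_t)\|^2\le L_t-\frac{\eta\gamma^2}8L_t^2.$$

The bound thus persists for all $t\ge\tau$, and $1/L_{t+1}\ge1/L_t+\eta\gamma^2/8$. Summing over the $T-\tau\ge T/2$ steps proves the claim. ∎

### B.2 A margin bound linear in the mass (Proposition 4.2)

**A small cover.** Fix any $x_1,\dots,x_{2n}$ in the unit ball and let

$$\mathcal C=\Big\{\tfrac12\textstyle\sum_j\nu_jx_j:\ \nu\in\mathbb Z^{2n},\ \|\nu\|_1\le8k\Big\}.$$

Splitting $\nu$ into its positive and negative parts gives $|\mathcal C|\le\binom{4n+8k}{8k}\le(e+en/k)^{8k}$.

Let $w=\sum_j\alpha_jx_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j\le k$. We claim that some $v\in\mathcal C$ satisfies

$$|\langle w-v,x_j\rangle|<\tfrac12\quad\text{for all }j.\tag{1}$$

Round each $\alpha_j$ independently to an adjacent integer $a_j$ with mean $\alpha_j$, and put $v_0=\sum_ja_jx_j$. Since $\operatorname{Var}a_j\le\alpha_j$, some outcome satisfies

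$$\|w-v_0\|^2+\textstyle\sum_ja_j\le2k.$$

Start from $v=v_0$. While (1) fails for some $j$, add $\pm x_j/2$ to $v$, with the sign of $\langle w-v,x_j\rangle$. Each correction reduces $\|w-v\|^2$ by at least $1/4$. The process therefore stops with $\|\nu\|_1\le2\sum_ja_j+4\|w-v_0\|^2\le8k$, which proves the claim.

**Symmetrization.** Fix $k$, and let $\varepsilon_k$ be the asserted bound. Suppose some admissible $w$ has error above $\varepsilon_k$, and draw $n$ fresh points. Since $n\varepsilon_k\ge160$, Chebyshev's inequality shows that $w$ errs on at least $n\varepsilon_k/2$ of them with probability at least $1/2$.

In that case take $v$ as in (1) for the pooled sample. The set $U_v=\{j:\langle v,x_j\rangle<1/2\}$ has size $u\ge n\varepsilon_k/2$. It contains at most $k\le u/4$ training points.

Condition on the pooled sample, so that $\mathcal C$ is fixed and the training half is uniformly random. For fixed $v$, Hoeffding's (1963) inequality for sampling without replacement shows that at most $u/4$ points of $U_v$ fall in the training half with probability at most $e^{-u/8}$. The failure probability for this $k$ is thus at most

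$$2(e+en/k)^{8k}e^{-n\varepsilon_k/16}\le2e^{-2k}\delta.$$

The sum over $k\ge1$ is less than $\delta$. ∎

### B.3 Upper bound (Theorem 4.3)

For $T\ge T_{\rm fit}$ we have $m\ge1$. Let $w=2w_T/m$. Since $\log(1+\gamma^2\eta T)\le m+\log(2n)$, Lemma 4.1(a) bounds the coefficient mass of $w$ by $8n\bar\rho$.

A sample point with $\langle w,x_i\rangle<1$ has loss at least $\ell(m/2)\ge e^{-m/2}/2$ under $w_T$. By Lemma 4.1(b), the number of such points is at most

$$2e^{m/2}\,nL(w_T)\le32e^{-m/2}\gamma^{-2}\le32n\bar\rho.$$

Apply Proposition 4.2 with $k=\lceil32n\bar\rho\rceil\le33n\bar\rho$. ∎

### B.4 Tools for the lower bounds

From here on Assumption 3.2 holds, the step size is constant, and $T\ge n/\gamma^2$. In particular $m\ge\log\gamma^{-2}\ge1$. Lemma 4.1(a) and the lower-bound proofs use only the following properties of $g$:

$$0\le g\le1,\quad g(0)=\tfrac12,\quad g(z)\ge\tfrac12\text{ for }z\le0,\quad g(z)\le e^{-z},\quad1-g(z)\le e^{z}.\tag{2}$$

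**Lemma B.1 (Unseen directions).** For some distribution in dimension at most $n$, with probability at least $0.9$, every iterate at every step size has error at least $1/(400\gamma^2n)$.

*Proof.* This is the standard construction. Take $k=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors, which have margin $k^{-1/2}\ge\gamma$. Give $k-1$ of them probability $1/(100n)$ each, and give the rest of the mass to the last one. By Markov's inequality, with probability at least $0.98$, at least half of the rare vectors are missing from the sample. These have margin zero at all times, and their total probability is at least $(k-1)/(200n)\ge1/(400\gamma^2n)$. ∎

**Lemma B.2 (Quiet points).** One step adds at most $\eta/n$ to $\alpha_i$. All steps $t<T$ at which $x_i$ has margin at least $2m$ together add at most $1/\eta$.

*Proof.* The first claim follows from $g\le1$. The total in the second is at most $(\eta T/n)e^{-2m}=e^{-m}\le1/\eta$. ∎

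If $x^+$ and $x^-$ have probabilities $2\mu$ and $\mu\ge1/40$, then $n_+-2n_-$ has mean zero and variance at most $2n$. By Chebyshev's inequality, with probability at least $0.98$,

$$n_-\ge n/80,\qquad|n_+-2n_-|\le15\sqrt n.\tag{3}$$

**Lemma B.3 (Oscillation).** Suppose (3) holds and $m\le\eta/1280$. Suppose every sample point other than $x^\pm$ is orthogonal to $e_0$ and has $|\langle x,e_1\rangle|\le h$. Then no $w_t$ with $t<t_1$ interpolates, $E_t\ge h^2\eta t/160$ for $t\le t_1$, and $E_{t_1}\ge\sigma$.

*Proof.* Put $y_t=\frac12\langle w_t,e_0\rangle$ and $u_t=h\langle w_t,e_1\rangle$, so that $x^\pm$ has margin $u_t\pm y_t$. Let $a=\eta n_-/(4n)\ge\eta/320$ and $\zeta=n_+/n_--2$. Then

$$y_{t+1}=y_t+a\big[(2+\zeta)\,g(u_t+y_t)-g(u_t-y_t)\big].$$

We have $|\zeta|\le1200/\sqrt n\le1200\gamma^2\le1$ and $e^{-a/4}\le e^{-m}\le\gamma^2$. For $t\le t_1$ we also have $|u_t|\le h^2\eta t\le a/8$.

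Let $p_1,p_2,\dots$ repeat the cycle $\frac12,-\frac12,\frac32$. Thus $p_{t+1}=p_t-1$ if $p_t>0$, and $p_{t+1}=p_t+2$ otherwise. We show by induction that

$$|y_t-ap_t|\le1204\gamma^2at\le a/8\qquad(1\le t\le t_1).$$

The second inequality follows from the definition of $t_1$. The first holds at $t=1$, since $y_1=a(1+\zeta)/2$.

If it holds at $t$, the margins $u_t\pm y_t$ have the signs of $\pm p_t$ and absolute value at least $a/4$. By (2), both values of $g$ are within $\gamma^2$ of the corresponding value $0$ or $1$. So the deviation grows by at most $a(|\zeta|+4\gamma^2)\le1204\gamma^2a$, which completes the induction.

At every $t<t_1$, including $t=0$, one of $x^\pm$ therefore has nonpositive margin. Since $n_+\ge n_-$, that step adds at least $h^2\eta n_-/(2n)\ge h^2\eta/160$ to $E$. Finally, $t_1\ge1/(5120h^2)$ gives $E_{t_1}\ge\sigma$. ∎

### B.5 Lower bound (Theorem 4.4)

If $\varepsilon\le1/(400\gamma^2n)$, use Lemma B.1. Otherwise use the distribution of Section 5.1. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have (3) and

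$$1\le n_{\rm p}\le200,\qquad500\le n_{\rm g}\le1500,\qquad n_{\rm b}\le100qn.$$

The rest of the proof is deterministic.

**Scales.** Define

$$\theta=\lambda\sigma,\qquad b=2000h^2\eta/n,\qquad\xi=2m+b.$$

Take $c_1\le10^{-7}$. The condition $1/400<\gamma^2n\varepsilon\le c_1(1+\eta/m)$ forces $\eta\ge m$, and hence

$$m\le\frac{2c_1\eta}{\gamma^2n\varepsilon}\le\frac{\eta}{1280}.$$

So Lemma B.3 applies, and $\xi\le(5c_1+32000\gamma^4)\,\eta/(\gamma^2nq)$. By definition, $\theta$ is an absolute constant times $\eta/(\gamma^2nq)$. For small enough $c_1$ and $\gamma_0$ we therefore have

$$2000\Lambda\,\xi\le\theta\le\frac{\sigma}{400\Lambda}.\tag{4}$$

Since $\log(1+\gamma^2\eta T)\le m+\log n\le2\eta$, Lemma 4.1(a) gives

$$E_T+P_T+R_T+V_T\le96\eta\le\Lambda\sigma.\tag{5}$$

Also $h^2n_{\rm b}\le1/(10^4\Lambda\lambda)\le\sigma/\theta\le\eta$.

Call a point *quiet* when its margin is at least $\xi$. No point is quiet at time $0$. Lemma B.2 has two consequences.

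- **(Q1)** Updates made by quiet points add at most $1$ in total to each of $P$, $R$ and $V$.
- **(Q2)** One step adds at most $b$ to $P$ or $R$. Hence, if $\tau$ is the last time up to $t$ at which the pusher is not quiet, then $P_t-P_\tau\le b+1\le\xi$. The same holds for the guard and $R$.

**Margins.** Let $s=h\langle w,e_2\rangle$, let $D=-\langle w,x^{\rm p}\rangle$ be the pusher's deficit, and let $r=\langle w,x^{\rm g}\rangle$. Direct computation gives

$$
\begin{aligned}
s&=V+(1+\lambda)R-P,\\
D&=E+V+(1+3\lambda)R-3P,\\
r&=s+\lambda D+\lambda\beta R.
\end{aligned}\tag{6}
$$

An unsampled bulk point has margin $s$. A sampled bulk point $x_i=he_2+\frac12f_j$ has margin $s+B_i$, where $B_i=\frac12\langle w,f_j\rangle$ is nondecreasing in time and at least $\alpha_i/4$.

**Step 1: two barriers.** At all times up to $T$,

$$r\ge-\xi,\qquad D\ge-4\xi.\tag{7}$$

By (6), the one-step increments satisfy $\Delta r\ge\Delta R-(1+3\lambda)\Delta P$. Moreover $(1+3\lambda)\Delta P\le250h^2\eta/n\le\xi$. When $r\le0$ we have $\Delta R\ge250h^2\eta/n$, so $r$ does not decrease. This proves the first bound.

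The pusher's margin $-D$ increases only through the term $3P$. By (Q2), it is at most $\xi+3\xi$.

**Step 2: the bulk contributes little.** By (5), $D\le2\Lambda\sigma$ and $\beta R\le\sigma/16$. With (6) and (7), this gives

$$s\ge-\xi-2\Lambda\theta-\theta/16\ge-3\Lambda\theta.\tag{8}$$

A sampled bulk point is therefore quiet once $\alpha_i\ge16\Lambda\theta$. By Lemma B.2, $\alpha_i(T)\le17\Lambda\theta+\eta/n$. For small $\gamma_0$,

$$V_T\le17\Lambda\theta\,h^2n_{\rm b}+h^2\eta\le\frac{17\sigma}{10^4}+h^2\eta\le\frac\sigma{100}.\tag{9}$$

**Step 3: the sampled bulk is memorized.** Fix $t\le T$ such that $w_t$ interpolates. Lemma B.3 gives $t\ge t_1$. Since $D_t<0$, we have $3P_t>E_t\ge\sigma$.

Let $t_2\le t$ be the first time at which $P\ge\sigma/8$. Both $P_{t_1}$ and $R_{t_1}$ are at most $bt_1\le\eta/n\le\sigma/100$, so $t_2>t_1$. On $[t_1,t_2]$,

$$D\ge\sigma-3(\sigma/8+b)\ge\sigma/2.$$

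In particular $t_2<t$. By (4), (6), (8) and (9),

$$(1+\lambda)R_{t_2}\ge\frac\sigma8-\frac\sigma{100}-3\Lambda\theta,\qquad\text{so}\qquad R_{t_2}\ge\frac\sigma{10}.\tag{10}$$

Thus $R$ grows by at least $0.09\sigma$ on $[t_1,t_2]$. By (Q1) and (Q2), the guard is not quiet at $\sigma/(20b)$ or more steps in $[t_1,t_2)$. At each of these steps,

$$s\le r-\lambda D\le\xi-\theta/2\le-\theta/4.$$

Suppose a sampled bulk point had $B_i(t_2)<\theta/4$. Its margin would be negative at all these steps, and each would add at least $\eta/(8n)$ to $B_i$. For small $\gamma_0$ this gives

$$B_i(t_2)\ge\frac{\sigma}{20b}\cdot\frac\eta{8n}=\frac{\sigma}{320000h^2}\ge\theta,$$

a contradiction. So from time $t_2$ on, $B_i\ge\theta/4$ for every sampled bulk point.

**Step 4: the unsampled bulk is misclassified.** Let $t_3$ be the last time up to $t$ at which $D\ge\sigma/8$. Then $t_2\le t_3<t$. On $(t_3,t]$, (6) and (7) show that each sampled bulk point has margin at least

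$$-\xi-\frac\theta8-\frac\theta{16}+\frac\theta4\ge\xi.$$

By (Q1) and the formula for $D$,

$$V_t-V_{t_3+1}\le1,\qquad P_t-P_{t_3}\ge\frac{D_{t_3}-D_t}3\ge\frac\sigma{24}.\tag{11}$$

Let $t_4$ be the last time up to $t$ at which the guard is not quiet. By (Q2), $R_t-R_{t_4}\le\xi$, so (10) gives $R_{t_4}\ge\sigma/20$. By (4), (6) and (7),

$$s_{t_4}\le\xi+4\lambda\xi-\frac{\beta\theta}{20}\le2\xi-6\xi=-4\xi.$$

Now

$$s_t=s_{t_4}+(1+\lambda)(R_t-R_{t_4})+\big[(V_t-V_{t_4})-(P_t-P_{t_4})\big].$$

If $t_4>t_3$, the bracket is at most $1\le\xi$ by (11). If $t_4\le t_3$, it is negative by (9) and (11). In both cases $s_t\le-4\xi+2\xi+\xi<0$.

At most $n$ of the $100n$ bulk points are sampled, and all the others have margin $s_t$. Hence $\operatorname{err}(w_t)\ge0.99q=\varepsilon$. ∎

### B.6 Generalization time and the perceptron (Corollaries 4.5 and 4.6)

**Corollary 4.5.** Take $c=c_1/2$ and $C$ large. Note that $\eta\ge X\ge\log n$.

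(a) Since $\gamma^{-2}\le\sqrt n$, we have $T_{\rm fit}\le C_0(2Xn+n^{3/2}\log n)\le4C_0Xn^2$. This is at most $e^{cX/2}$ because $X\ge C\log n$.

(b) For $T\ge e^{CX}$ we have $m\ge(C-1)X$, so $\bar\rho\le\gamma_0^2+2/(C-1)$. Apply Theorem 4.3 with $\delta=0.1$. For large $C$ and small $\gamma_0$, it bounds all these errors by $0.1$ simultaneously.

(c) For $T=\lceil e^{cX}\rceil$ we have $m\le\log X+cX+1\le c_1X$, so $c_1\rho\ge c_1X/m\ge1$. Apply Theorem 4.4 with $\varepsilon=0.9$, together with Lemma 4.1(b). ∎

**Corollary 4.6.** Since $zg_\infty(z)\le0$, we have $\gamma^2A(t)^2\le\|w_t\|^2\le\eta A(t)$, so $A(t)\le\eta/\gamma^2$. Each non-interpolating step adds at least $\eta/(2n)$ to $A$. The algorithm therefore halts within $2n/\gamma^2$ steps.

The function $g_\infty$ satisfies (2), so the proof of Theorem 4.4 applies to it. Changing $\eta$ only rescales the iterates. We may thus take $T=\lceil2n/\gamma^2\rceil$, $\varepsilon=0.9$, and $\eta$ so large that $c_1\rho\ge0.9$. ∎

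### B.7 Early stopping (Theorem 4.7)

If $m>\eta/1280$, then $\rho\le1281/(\gamma^2n)$ and Lemma B.1 suffices. Otherwise put

$$J_0=10^{-8}\min\{\eta/m,\sqrt n\},\qquad q=\frac{J_0}{100h^2n}\le10^{-10}.$$

Spread probability $q$ uniformly over $100n^2$ bulk points $h(e_2-e_1)+\frac12f_j$. Give the rest to $x^+$ and $x^-$ in the ratio $2:1$. The vector $e_1+2e_2$ shows that the margin is at least $h/\sqrt5\ge\gamma$.

With probability at least $0.9$, (3) holds, $n_{\rm b}\le100qn$, and no bulk point is sampled twice. By symmetry, the sampled bulk points then share one coefficient $\alpha_t$. Put $J=h^2n_{\rm b}\le J_0$. The unsampled and sampled bulk points have respective margins

$$s_t=2J\alpha_t-E_t,\qquad z_t=s_t+\alpha_t/4.$$

For $1\le t\le t_1$, Lemma B.3 gives $2J\alpha_t\le2\cdot10^{-8}h^2\eta t<E_t$, so $s_t<0$.

Suppose $s_t\ge0$ for some $t_1<t\le T$. Then $J\alpha_t\ge\sigma/2$, so

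$$z_t\ge\frac{\sigma}{8J_0}>12\max\{m,\eta/\sqrt n\}.$$

On the other hand, $z=(2J+\frac14)\alpha-E$ increases only through $\alpha$. Apply Lemma B.2 from the last time at which $z<2m$. Since $2J+\frac14\le\min\{\eta,\sqrt n\}$,

$$z_t\le2m+\Big(2J+\frac14\Big)\Big(\frac\eta n+\frac1\eta\Big)\le3m+\frac\eta{\sqrt n}.$$

This is a contradiction, so $s_t<0$ for all $1\le t\le T$. Since also $\operatorname{err}(w_0)=1$, every iterate up to time $T$ has error at least $0.99q$. The claim follows from $\rho\le2\eta/(\gamma^2nm)$. ∎
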